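# Observational Equivalence and Dominance of Causal Graphs with Disjoint Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two causal graphs are observationally equivalent if they generate the same distributions over the observed variables. Hidden variables impose inequality constraints as well as equalities, and characterizing equivalence in their presence is a long-standing problem. We solve it for quasi-Markovian graphs, in which each observed variable has at most one hidden confounder. This class contains all DAGs and the instrumental, front-door, Verma and Bell graphs. Two such graphs are equivalent if and only if three local moves connect them, and this can be decided in polynomial time. We also give a sound and complete polynomial-time criterion for when the model of an arbitrary hidden-variable graph is contained in that of a quasi-Markovian graph with the same causal order.

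## 1 INTRODUCTION

No method can learn a causal graph from observational data beyond its equivalence class. Without hidden variables, these classes are well understood: two DAGs are equivalent exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990), or equivalently, when covered edge reversals connect them (Chickering, 1995).

With hidden variables, conditional independence no longer describes the model. For example, the graph $t\to x\to y$ with a hidden common cause of $x$ and $y$ implies no independence, but it implies the instrumental inequality (Pearl, 1995). Evans (2016, 2023) posed the problem of deciding when two hidden-variable graphs have the same model. Ansanelli et al. (2026) asked when one model contains another, for graphs with a common causal order. They answered this for three observed variables and partly for four.

We study both questions, for any number of variables, when the hidden confounders have disjoint sets of children. We make two contributions.

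- **Dominance.** For an arbitrary graph $\mathcal G$ and a quasi-Markovian graph $\mathcal H$ with a common order, we characterize when every distribution of $\mathcal G$ is a distribution of $\mathcal H$ (Theorem 1).
- **Equivalence.** Without assuming a common order, we extend the theorems of Verma–Pearl and Chickering to quasi-Markovian graphs (Theorem 2). Once redundant edges and confounding are removed, the model determines every confounded group and every edge that touches one.

Equivalence of graphs with overlapping confounders, and dominance without a common order, are not settled here.

### 1.1 Related Work

Ali et al. (2009) characterized Markov equivalence of ancestral graphs, which compares conditional independences only. The nested Markov model captures all equality constraints (Evans, 2018), but not the inequalities.

Henson et al. (2014) and Evans (2016) gave transformations that preserve the full model, and Ansanelli et al. (2026) added others. The deletion and splitting moves below are versions of these known rules. Our contribution is their completeness. Evans (2023) showed that a graph has no inequality constraints exactly when it is equivalent to a DAG.

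Fraser (2020) and Khanna et al. (2024) separate graphs by searching for unrealizable supports. Khanna et al. and Ansanelli et al. ask whether supports always suffice. Theorem 2 shows that they do in our class. Sachs et al. (2026) compute complete sets of constraints for models that are linear in response functions, for given finite domains. Our criteria are graphical and cover all finite domains at once.

## 2 PRELIMINARIES

A *causal graph* $\mathcal G$ consists of a DAG on a finite set $V$ of observed vertices, together with latent vertices that have no parents. Every observed vertex has a private latent parent, its noise. We write $Pa(v)$ for the *observed* parents of $v$, and "edge" always means an edge between observed vertices. A *source* is a vertex with no observed parent.

A model of $\mathcal G$ draws independent latent variables $\lambda=(\lambda_\ell)$ and sets $X_v=f_v(X_{Pa(v)},\lambda)$, where $f_v$ reads only the latent parents of $v$. Domains are finite and of arbitrary size. Let $\mathcal M(\mathcal G)$ be the set of resulting laws of $X_V$. Allowing latent variables to have parents or infinite domains gives no further models (Evans, 2016; Rosset et al., 2018).

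**Definition 1.** $\mathcal H$ *dominates* $\mathcal G$ if $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$. The graphs are *equivalent* if $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$.

The *districts* are the connected components of $V$ under the relation of sharing a latent parent. A vertex is *confounded* if its district has at least two vertices.

**Definition 2.** A graph is *quasi-Markovian* (Zaffalon et al., 2020) if each observed vertex has at most one latent parent besides its noise.

Such a graph is specified by its edges and its districts. We may merge the latent variables of a district $E$ into one variable $U_E$ that all of $E$ reads.

Let $\mathcal G[W]$ be the graph obtained by deleting the observed vertices outside $W$. The following fact is standard (Evans, 2016).

**Lemma 1.** A law on $W$ belongs to $\mathcal M(\mathcal G[W])$ if and only if its extension by constants belongs to $\mathcal M(\mathcal G)$.

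*Proof.* In one direction, give the other vertices constant equations. In the other, substitute the constants into the equations of $W$. ∎

Two outcomes $x,y$ *split at* $v$ if $x_{Pa(v)}=y_{Pa(v)}$ and $x_v\ne y_v$. The next lemma combines the factorization of Tian and Pearl (2002) with the argument behind the instrumental inequality.

**Lemma 2.** Let $\mathcal H$ be quasi-Markovian with topological order $1,\dots,n$, and let $P\in\mathcal M(\mathcal H)$. For a district $E$ and $x$ in the support of $P$, put
$$q_E(x)=\prod_{a\in E}P(x_a\mid x_{<a}).$$
If two points $x,y$ of the support split at a vertex of $E$, then $q_E(x)+q_E(y)\le1$.

*Proof.* Let $r_E^j(x)$ be the probability that $f_a(x_{Pa(a)},U_E)=x_a$ for all $a\in E$ with $a\le j$. Then $P(x_{\le j})=\prod_E r^j_E(x)$. Taking successive ratios gives $q_E(x)=r_E^n(x)$. If $x$ and $y$ split in $E$, the events defining $r_E^n(x)$ and $r_E^n(y)$ are disjoint. ∎

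## 3 DOMINANCE UNDER A COMMON ORDER

In this section, $\mathcal G$ is arbitrary, $\mathcal H$ is quasi-Markovian, and $1,\dots,n$ is a topological order of both. For $u\in V$, we use the following sets.

| Notation | Description |
|---|---|
| $S_u$ | District of $u$ in $\mathcal G[\{1,\dots,u\}]$ |
| $T_u$ | $S_u\cup Pa_{\mathcal G}(S_u)$ |
| $\Lambda_u$ | Latent vertices of $\mathcal G$ with a child in $S_u$ |

For a vertex $a$ whose district in $\mathcal H$ is $E$, define
$$B(a)=Pa_{\mathcal G}(a)\ \cup\ \bigcup\{T_u:\ u<a,\ u\notin E,\ a\text{ has a latent parent in }\Lambda_u\}.$$

**Definition 3.** A *leak* is a sequence $a_0<\dots<a_k$, with $k\ge1$, such that:

- $a_1,\dots,a_k$ lie in one district $E$ of $\mathcal H$, and $a_0\notin E$;
- $a_{i-1}\in B(a_i)$ for each $i\geq 1$;
- no $a_i$ belongs to $Pa_{\mathcal H}(a_k)$.

**Theorem 1.** $\mathcal H$ dominates $\mathcal G$ if and only if there is no leak.

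*Proof. Sufficiency:* Fix a model of $\mathcal G$ with law $P$, and a district $E$ of $\mathcal H$. Given $x_{\le u}$, the law of $\lambda$ is proportional to
$$\prod_\ell p(\lambda_\ell)\prod_{w\le u}\mathbf 1\{f_w(x_{Pa_{\mathcal G}(w)},\lambda)=x_w\}.$$
The indicators with $w\in S_u$ involve only $\lambda_{\Lambda_u}$ and $x_{T_u}$. The other indicators involve no latent variable in $\Lambda_u$. Hence, given $x_{\le u}$, the block $\lambda_{\Lambda_u}$ has a law $\pi_u(\cdot\mid x_{T_u})$ and is independent of the remaining latent variables. Those have the same law as they do given $x_{<u}$.

Let $U_E$ consist of independent draws: one copy $\lambda^0$ of $\lambda$, and one draw $\lambda^{u,t}\sim\pi_u(\cdot\mid t)$ for each $u\notin E$ and each value $t$ of $X_{T_u}$. The draw is arbitrary if $\pi_u(\cdot\mid t)$ is undefined. Start with the latent state $\lambda^0$ and process the vertices in order.

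- At $a\in E$, compute $X_a$ by applying $f_a$ to its parents and the current state.
- At $u\notin E$, draw $X_u\sim P(\cdot\mid X_{<u})$ with fresh randomness. Then overwrite the coordinates $\Lambda_u$ of the state by $\lambda^{u,X_{T_u}}$.

After step $j$, the outputs and the state have the joint law of $(X_{\le j},\lambda)$ in the original model. Steps of the first kind clearly preserve this property. Steps of the second kind preserve it by the factorization above, since the draws $\lambda^{u,t}$ have not been used before.

For $a\in E$, each latent value read by $f_a$ is either initial or was selected by some $X_{T_u}$ with $T_u\subseteq B(a)$. Thus $X_a=g_a(X_{B(a)},U_E)$ for some function $g_a$. The process has law $P$, so dividing by the factors of the vertices outside $E$ gives
$$\Pr\{g_a(x_{B(a)},U_E)=x_a\text{ for all }a\in E\}=\prod_{a\in E}P(x_a\mid x_{<a})\tag{1}$$
for every $x$ in the support.

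For $v\in E$, expand $g_v$ recursively, replacing each argument $x_w$ with $w\notin Pa_{\mathcal H}(v)$ by $g_w$. Because there is no leak, every such $w$ lies in $E$. The result is a function $h_v(x_{Pa_{\mathcal H}(v)},U_E)$. It equals $g_v$ whenever the equations in (1) hold for all earlier vertices of $E$. By induction, replacing every $g_a$ by $h_a$ leaves the event in (1) unchanged.

Carry out this construction independently for all districts. By (1), the resulting model of $\mathcal H$ gives probability $P(x)$ to every $x$ in the support of $P$. Its law is therefore $P$.

*Necessity:* Let $a_0,\dots,a_k$ be a leak for $E$. We construct a model of $\mathcal G$ that violates Lemma 2. It propagates a value along a spanning tree of a district, as in Evans (2021). It also concentrates root variables near one configuration, as in the completeness proof of Mokhtarian et al. (2022).

Each $a_i$ outputs a *signal* $\sigma_i\in\{\bot,0,1\}$, and some vertices output binary *flags*. The value of a vertex is the tuple of its outputs. Vertices with no outputs are constant.

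Let $\sigma_0$ be a private fair bit. If $a_{i-1}\in Pa_{\mathcal G}(a_i)$, put $\sigma_i=\sigma_{i-1}$. Otherwise call $i$ *indirect*, and use the definition of $B(a_i)$ to choose:

- a vertex $u_i<a_i$ outside $E$;
- a latent parent $m_i\in\Lambda_{u_i}$ of $a_i$;
- a vertex $c_i\in S_{u_i}$ that equals $a_{i-1}$ or is its child in $\mathcal G$.

For each indirect $i$, give every $\ell\in\Lambda_{u_i}$ a new independent coordinate $\lambda_{i,\ell}$. It equals $\bot,0,1$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. Put $\sigma_i=\lambda_{i,m_i}$.

Call $w\in S_{u_i}$ *consistent* if $\lambda_{i,\ell}$ is the same for all latent parents $\ell$ of $w$ and, when $w=c_i$, this common value is $\sigma_{i-1}$. For $w\ne u_i$, choose a latent parent $\ell(w)$ shared with a vertex that is closer to $u_i$ in the district $S_{u_i}$. Each vertex of $S_{u_i}$ outputs one flag for $i$:

- The flag of $u_i$ is 1 exactly when $u_i$ is consistent and its common value is not $\bot$.
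- The flag of $w\ne u_i$ is 1 exactly when $w$ is consistent or $\lambda_{i,\ell(w)}=\bot$.

For $b\in\{0,1\}$, let $x^b$ be the outcome in which all flags are 1 and all signals are $b$. Both outcomes have positive probability. They differ exactly on the leak, so they split at $a_k$ in $\mathcal H$.

In the event $X_{\le j}=x^b_{\le j}$, every signal that is read can be replaced by $b$. The event then becomes an intersection of independent conditions, one on $\sigma_0$ and one for each indirect $i$. Hence
$$P(x^b_{\le j})=\kappa(j)\prod_{i\text{ indirect}}p_i(j),$$
where $\kappa(j)=1$ for $j<a_0$ and $\kappa(j)=1/2$ otherwise.

For $j<u_i$, the condition for $i$ holds whenever all $\lambda_{i,\ell}$ equal $\bot$. So $p_i(j)\to1$ as $\epsilon\to0$.

For $j\ge u_i$, induction on the distance from $u_i$ shows that the flags force all $\lambda_{i,\ell}$ to share a value other than $\bot$. The flag of $c_i$ forces this value to be $b$. The condition $\sigma_i=b$ then holds automatically, so $p_i(j)=\epsilon^{|\Lambda_{u_i}|}$ for all $j\ge u_i$.

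It follows that $P(x^b_a\mid x^b_{<a})\to1$ unless $a$ is $a_0$ or some $u_i$. None of these vertices lies in $E$. Therefore $q_E(x^0)+q_E(x^1)\to2$, and Lemma 2 gives $P\notin\mathcal M(\mathcal H)$ for small $\epsilon$. ∎

**Example 1.** Let $\mathcal G$ have edges $1\to2\to4$ and confounders on $\{2,3\}$ and $\{2,4\}$. Let $\mathcal H$ have all forward edges except $1\to4$, and one confounder on $\{2,4\}$. Then $1\in T_3\subseteq B(4)$, so $(1,4)$ is a leak and dominance fails. If the confounder on $\{2,3\}$ is replaced by the edge $2\to3$, there is no leak and dominance holds.

## 4 REDUCED GRAPHS

From now on, all graphs are quasi-Markovian and no common order is assumed.

An edge is *internal* if its endpoints share a district, and *external* otherwise. Let $Ex(v)$ be the set of parents of $v$ outside its district. Two vertices are *adjacent* if they share an edge or a district. A *v-structure* is a pair of edges $a\to b\leftarrow c$ with $a,c$ nonadjacent. An edge $x\to y$ is *covered* if $Pa(y)=Pa(x)\cup\{x\}$.

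**Definition 4.** An *instrument path* is a path $t\to w_1\to\dots\to w_k$, with $k\ge2$, such that $w_1,\dots,w_k$ share a district, $t$ is outside it, and there are no other edges among these vertices.

In particular, $t$ is not adjacent to any $w_j$ with $j\ge2$. We use three moves.

1. **Deletion.** Delete an internal edge that is not the last edge of any instrument path.
2. **Splitting.** Suppose a district is the disjoint union of nonempty sets $D_1,D_2$ with no edge between them, and $Ex(u)\subseteq Ex(v)$ for all $u\in D_1$, $v\in D_2$. Make them separate districts and add all edges from $D_1$ to $D_2$.
3. **Reversal.** Reverse a covered edge between two unconfounded vertices.

**Lemma 3.** Each move preserves acyclicity and the model.

*Proof.* Suppose we delete $u\to v$ in a district $D$. Every directed path that enters $D$ and then stays in $D$ until $u$ must meet $Pa(v)\setminus\{u\}$, counting its initial vertex. Otherwise a shortest path avoiding this set would extend to an instrument path ending in $u\to v$. Hence $v$ can recompute $X_u$ from $U_D$ and its other parents.

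For splitting, a new cycle would contain an old directed path from some $v\in D_2$ to $D_1$. This path would enter $D_1$ from a member of $Ex(v)$, giving an old cycle.

Before the split, each vertex of $D_2$ can recompute $X_{D_1}$. So the original graph can simulate the split graph. Conversely, given a model of the original graph, let $U_{D_1}$ be a copy of $U_D$. For each value on $D_1\cup Pa(D_1)$, let $U_{D_2}$ contain a copy of $U_D$ conditioned on the equations of $D_1$ holding at that value (arbitrary if this is impossible). All vertices of $D_2$ can select the appropriate copy. The probability that the equations of both parts hold at any given outcome is unchanged.

Reversal of a covered edge preserves acyclicity (Chickering, 1995). It preserves the model by Bayes' rule, applied to the conditional laws of its endpoints. ∎

A graph is *reduced* if neither deletion nor splitting applies. Every graph can be reduced, since deletion removes an internal edge, while splitting increases the number of districts and adds no internal edge.

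A *cluster* is a connected component under internal edges, ignoring directions. For distinct clusters $C,C'$ of one district, write $C\preceq C'$ if $Ex(u)\subseteq Ex(v)$ for all $u\in C$, $v\in C'$. This relation is transitive. Two clusters are *incomparable* if it holds in neither direction.

**Lemma 4.** In a reduced graph, the clusters of each district are connected under incomparability.

*Proof.* Suppose they form several connected classes. Let $C,C'$ be incomparable and let $K$ belong to another class. If $K\preceq C$, then $K\preceq C'$, since otherwise $C'\preceq K\preceq C$. Similarly, $C\preceq K$ implies $C'\preceq K$. Thus $\preceq$ induces a total transitive relation on the classes. A least class can be split off as $D_1$, a contradiction. ∎

## 5 MAIN RESULT

A graph *realizes* a support if some law in its model has exactly that support.

**Theorem 2.** For reduced quasi-Markovian graphs $\mathcal G,\mathcal H$ on $V$, the following are equivalent.

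- **(a)** $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$.
- **(b)** They realize the same subsets of $\{0,1\}^V$ of size at most eight.
- **(c)** They have the same districts, adjacencies and v-structures, and the same directed edges at every confounded vertex.
- **(d)** A sequence of reversal moves transforms $\mathcal G$ into $\mathcal H$.

The proof rests on three consequences of (b). Each also holds with the graphs exchanged.

**Lemma 5.** Suppose (b) holds.

**(i)** The graphs have the same adjacencies. If $a,c$ are nonadjacent and both are adjacent to $b$, then $b$ has a child in $\{a,c\}$ in $\mathcal G$ exactly when it does in $\mathcal H$.

**(ii)** Let $t,y$ be nonadjacent and let $W\subseteq V\setminus\{t,y\}$. Suppose that in $\mathcal G$ some $w\in W$ is a child of $t$ in the district of $y$, and every other vertex of $W\cup\{y\}$ has a parent in $W$. Then $y$ has a parent in $W$ in $\mathcal H$. Moreover, in every topological order of $\mathcal H[W\cup\{t,y\}]$, the first vertex of $W$ is a child of $t$ and lies in the district of $y$.

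**(iii)** Suppose $\mathcal G$ has edges $t\to w$ and $z\to u$ on four distinct vertices, where $w,u$ share a district and $t,z$ are nonadjacent. Then in $\mathcal H$, the vertex $z$ is a parent of $w$ or $u$, or shares a district with one of them.

*Proof.* By Lemma 1, we may restrict both graphs to the vertices mentioned.

(i) The support consisting of the all-zero and all-one outcomes is realizable exactly when all sources share a district. If they do, they output a common bit and every other vertex copies a parent. If they do not, some district $E$ contains a source but not the first vertex in a topological order. Then $q_E=1$ on both outcomes, contrary to Lemma 2. Applying this criterion to pairs and triples gives (i).

(ii) In $\mathcal G$, let $X_t$ and $K$ be independent fair bits, with $K$ shared by $w$ and $y$. Put $X_w=X_t\oplus K$, copy this value throughout $W$, and put $X_y=X_w\vee K$. The support of $(X_t,X_w,X_y)$ is
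$$\{000,\ 101,\ 011,\ 111\}.\tag{2}$$

Take a model of $\mathcal H$ with the same full support, and let $x$ be the first vertex of $W$ in the given order. In the equations for $t$ and $y$, replace all arguments from $W$ by $X_x$. This realizes (2) in an acyclic quasi-Markovian graph on $\{t,x,y\}$. That graph retains the districts and the edges into $x$. It has an edge from $x$ to $t$ or $y$ exactly when the latter had a parent in $W$.

Under (2), $X_t$ and $X_y$ are dependent, both marginally and given $X_x$. Since $t,y$ are nonadjacent, at least one of them is unconfounded in the three-vertex graph.

Suppose $t$ is unconfounded. Conditional dependence forces $t\to x$. Marginal dependence then forces $x\to y$. Conditional dependence finally forces $x,y$ to share a district. This is the required conclusion.

If $y$ is unconfounded, the same reasoning gives $y\to x\to t$ with district $E=\{x,t\}$. Then $q_E(000)=1$ and $q_E(101)>0$. These outcomes split at $t$, contrary to Lemma 2.

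(iii) In $\mathcal G$, take independent fair bits $X_t,X_z,K$, and put $X_w=X_t\oplus K$ and $X_u=X_z\oplus K$. The support is the set of eight even-parity outcomes. Every law with this support makes $X_z$ and $X_t$ dependent given $X_w,X_u$. If the conclusion failed, $z$ would be an unconfounded sink with parents in $\{w,u\}$, which implies conditional independence. ∎

We now prove Theorem 2. Below, (i)–(iii) refer to Lemma 5.

*Proof. Sufficiency, (c) ⇒ (d) ⇒ (a):* We use the argument of Chickering (1995). By (c), the graphs differ only in the directions of edges between unconfounded vertices. Among these edges of $\mathcal G$, choose $x\to y$ with $y$ first, and then $x$ last, in a topological order of $\mathcal G$.

If $p\to x$ in $\mathcal G$, then $p\to x\leftarrow y$ in $\mathcal H$. This is not a v-structure of $\mathcal G$, so $p,y$ are adjacent. Acyclicity gives $p\to y$ in $\mathcal G$.

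If $p\to y$ in $\mathcal G$ and $p\ne x$, then $p,x$ are adjacent, since otherwise a v-structure would be lost. If $x\to p$, the choice of $x,y$ would give the cycle $x\to p\to y\to x$ in $\mathcal H$. So $p\to x$.

Thus $x\to y$ is covered. Reversing it preserves (c) and removes one difference. Induction gives (d), and Lemma 3 gives (a).

*Necessity, (a) ⇒ (b) ⇒ (c):* The first implication is immediate. We prove the second in four steps.

**Step 1: The graphs have the same internal edges, clusters and instrument paths.**

Let $t\to w_1\to\dots\to w_k$ be an instrument path of $\mathcal G$. For $j\ge2$, apply (ii) with $W=\{w_1,\dots,w_{j-1}\}$ and $y=w_j$. Only $w_1$ is adjacent to $t$. So in $\mathcal H$ we have $t\to w_1$, the vertices $w_1,w_j$ share a district, and $w_j$ has a parent in $W$.

For $j\ge3$, the set $\{t,w_1,\dots,w_{j-2},w_j\}$ has sources in two districts of $\mathcal G$. By the criterion in the proof of (i), the same holds in $\mathcal H$. Each of $w_1,\dots,w_{j-2}$ has a parent in this set, so $w_j$ has none. Hence $w_{j-1}\to w_j$ in $\mathcal H$.

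Every internal edge of a reduced graph ends an instrument path. By symmetry, the internal edges coincide. The clusters and instrument paths then coincide as well.

Call an edge *reversed* if it occurs in opposite directions in the two graphs. By Step 1, it is external in both.

**Step 2: No endpoint of an internal edge lies on a reversed edge.**

Such an endpoint is some $u=w_j$ on an instrument path starting at $t$. By symmetry, suppose $u\to z$ in $\mathcal G$ and $z\to u$ in $\mathcal H$. The vertex $z$ is not on the path.

If $j=1$, apply (ii) with $W=\{u,z\}$ and $y=w_2$. It places $z$ in the district of $u$ in $\mathcal H$, a contradiction.

If $j\ge2$, then $t,u$ are nonadjacent. In $\mathcal G$, the vertex $z$ is a descendant of $t,w_1,u$ and lies outside the district of $u$. If $t,z$ are adjacent, this contradicts (i) for the triple $t,z,u$. Otherwise it contradicts (iii), applied to the edges $t\to w_1$ and $z\to u$ of $\mathcal H$.

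**Step 3: The graphs have the same districts.**

For the rest of the proof, $Ex$ and $\preceq$ refer to $\mathcal G$. Let $C,C'$ be clusters in one district of $\mathcal G$ but in different districts of $\mathcal H$. We show that they are comparable. Lemma 4 then places each district of $\mathcal G$ inside one of $\mathcal H$, and symmetry completes the step.

Every pair in $C\times C'$ is joined by an edge in $\mathcal H$, and by no edge in $\mathcal G$.

*Claim A.* Let $t\to w_1\to\dots\to w_k$ be an instrument path with the $w_i$ in $C$. If $c\in C'$ is a child of $w_{k-1}$ in $\mathcal H$, then $t\to c$ in $\mathcal G$.

To see this, apply (ii) from $\mathcal H$ to $\mathcal G$ with $W=\{w_1,\dots,w_{k-1},c\}$ and $y=w_k$. If $t\to c$ were absent, $c$ would be a source of the induced graph and could be placed first, contrary to (ii). The claim also holds with $C,C'$ exchanged.

All edges of $\mathcal H$ between $C$ and $C'$ point the same way. Otherwise connectivity and acyclicity give an internal edge $a\to b$ in one cluster and a vertex $c$ in the other with $a\to c\to b$ in $\mathcal H$. Take an instrument path from some $t$ ending in $a\to b$. Claim A gives $t\to c$ in $\mathcal G$, contrary to (i) for $t,c,b$.

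We may therefore assume that all these edges point from $C$ to $C'$. Suppose $C\not\preceq C'$. Call $(u,z,v)$ a *witness* if $u\in C$, $v\in C'$ and $z\in Ex(u)\setminus Ex(v)$. For any witness, (i) applied to $z,u,v$ shows that $z,v$ are adjacent. Hence $v\to z\to u$ in $\mathcal G$.

*Claim B.* Let $(u,z,v)$ be a witness. Suppose $\mathcal G$ has a path $t\to w_1\to\dots\to w_j=v$, where $j\ge1$, the $w_i$ lie in $C'$, and $t$ is outside their district. Then $t\to u$ in $\mathcal G$.

Otherwise $t,u$ are nonadjacent, since $t$ is an ancestor of $u$. Apply (ii) with $W=\{w_1,\dots,w_j,z\}$ and $y=u$. In $\mathcal H$, each $w_i$ is a child of $u$ outside its district. So $z$ must both share the district of $u$ and be its parent. This makes $z\to u$ internal in $\mathcal H$ and external in $\mathcal G$, contrary to Step 1.

In particular, every witness satisfies
$$Ex(v)\subseteq Ex(u).\tag{3}$$
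Fix a witness $(u,z,v)$. By (3), it suffices to show that $C'=\{v\}$ and $C=\{u\}$.

If $C'\ne\{v\}$, then $v$ is some $w_j$ on an instrument path $t\to w_1\to\dots\to w_k$. Claim B gives $t\to u$ in $\mathcal G$, contrary to (i) for $t,u,w_k$.

Next, suppose $b\in C$ has an internal parent. Then $b$ ends an instrument path starting at some $t$. Claim A gives $t\in Ex(v)\setminus Ex(b)$. By (3), no witness has the form $(b,\cdot,v)$. Thus $u$ has no internal parent.

If $u$ had an internal child $b$, then $(b,z,v)$ would not be a witness, so $z\notin Ex(b)$. Then $z\to u\to b$ would be an instrument path. Claim A would give $z\to v$, contrary to $v\to z$. Hence $C=\{u\}$, and $C'\preceq C$.

**Step 4: No confounded vertex lies on a reversed edge.**

Suppose a reversed edge meets a district $D$ with $|D|\ge2$. By symmetry, some such edge leaves $D$ in $\mathcal G$. Among these, choose $u\to z$ with endpoints as close as possible in a fixed topological order of $\mathcal G$.

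By Step 2, $\{u\}$ is a cluster. We show that it is comparable with every other cluster $C$ of $D$, contrary to Lemma 4.

For each $v\in D\setminus\{u\}$, applying (i) to $z,u,v$ shows that $z,v$ are adjacent. They are therefore joined by an edge. We need three facts.

($\alpha$) *If $z\to v$ in $\mathcal G$, then $Ex(u)\subseteq Ex(v)$.* Otherwise some $t\in Ex(u)$ is nonadjacent to $v$. Applying (ii) with $W=\{u,z\}$ and $y=v$ places $z$ in $D$, a contradiction.

($\beta$) *If $v\to z$ in $\mathcal G$, then every $t\in Ex(v)$ is adjacent to $u$.* Suppose not. By (i) for $t,z,u$, the vertices $t,z$ are nonadjacent. By (i) for $t,v,u$, the edge $t\to v$ also occurs in $\mathcal H$. Now apply (iii) to the edges $t\to v$ and $z\to u$ of $\mathcal H$. Its conclusion fails, because in $\mathcal G$ the vertex $z$ is outside $D$ and is a child of both $u$ and $v$.

($\gamma$) *All edges of $\mathcal G$ between $z$ and $C$ point the same way.* Otherwise $a\to z\to b$ for some internal edge $a\to b$ of $C$. Take an instrument path $t\to w_1\to\cdots$ ending in this edge. Acyclicity gives $w_1\to z$ in $\mathcal G$, and Step 2 gives the same edge in $\mathcal H$. By ($\beta$), $t$ is adjacent to $u$. By ($\alpha$) for $b$, we have $t\notin Ex(u)$. So $u\to t$ in $\mathcal G$. In $\mathcal H$, the path $t\to w_1\to z\to u$ rules out $u\to t$. This contradicts (i) for $t,u,b$.

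If the edges point from $z$ to $C$, then ($\alpha$) gives $\{u\}\preceq C$. Suppose instead that they point from $C$ to $z$, and that $C\not\preceq\{u\}$. Choose $v\in C$ and $t\in Ex(v)\setminus Ex(u)$. By ($\beta$), $\mathcal G$ contains
$$u\to t\to v\to z.$$
The first and last edges are not reversed, by the choice of $u\to z$. Since $\mathcal H$ is acyclic, $t\to v$ is reversed. Step 2 gives $C=\{v\}$.

Any $s\in Ex(u)\setminus Ex(v)$ would be nonadjacent to $v$. Applying (ii) to $s$, $W=\{u,t\}$ and $y=v$ would give $v$ a parent in $\{u,t\}$ in $\mathcal H$, but it has none. Hence $\{u\}\preceq C$, completing Step 4.

The graphs now have the same districts, and edges between the same pairs. Their edges agree at confounded vertices, and (i) shows that their v-structures agree. This is (c). ∎

**Algorithm 1: Equivalence of quasi-Markovian graphs.**

1. Apply deletions and splits to each input graph until it is reduced.
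2. Return "equivalent" exactly when the reduced graphs satisfy condition (c).

**Corollary 1.** Algorithm 1 is sound and complete. Two quasi-Markovian graphs are equivalent exactly when the three moves and their inverses connect them. A quasi-Markovian graph is equivalent to a DAG exactly when its reduced form has no confounded vertex.

*Proof.* Combine Lemma 3 and Theorem 2, noting that every DAG is reduced. ∎

**Example 2.** The front-door graph $x\to m\to y$ with district $\{x,y\}$ splits into a complete DAG. After adding an instrument $t\to x$, the graph is reduced, so it is equivalent to no DAG.

**Example 3.** Start with $t\to x\to y$ and district $\{x,y\}$. Form one graph by adding a vertex $c$ that is a parent of all three. Form another by adding $t\to c$, $x\to c$ and $c\to y$. Both graphs are reduced, and they have the same districts, adjacencies and v-structures. They are inequivalent because the edge between $c$ and the confounded vertex $x$ is reversed. The model thus distinguishes a baseline covariate from a mediator.

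## 6 COMPLEXITY

Let $n=|V|$. Given the pairs of vertices that share a latent parent, all sets $B(a)$ can be computed in $O(n^3)$ time. Leaks ending at $v$ are found by one backward search that stops at $Pa_{\mathcal H}(v)$. The criterion of Theorem 1 therefore takes $O(n^3)$ time.

Algorithm 1 performs at most $\binom n2$ deletions and $n-1$ splits per graph. Whether an edge can be deleted is a reachability question, as in the proof of Lemma 3. A split exists exactly when the clusters of some district are disconnected under incomparability, and the proof of Lemma 4 finds one. The algorithm is therefore polynomial in $n$. Neither running time depends on domain sizes.

## 7 CONCLUSION

For graphs with disjoint hidden confounders, observational equivalence has a graphical characterization that accounts for all equality and inequality constraints. After reduction, the only remaining ambiguity is the reversal of covered edges between unconfounded variables. Under a common order, dominance by such a graph is also decided by a reachability test, even when the other graph has arbitrary confounding.
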